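\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\allowdisplaybreaks

\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pdj}{\nabla_{(j)}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\gm}{\tilde{\bm{\theta}}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{OPTIMAL CONVERGENCE RATES FOR MULTI-TIER FEDERATED LEARNING ON VERTICALLY PARTITIONED DATA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-convex training in a two-tier network. The features are split across $N$ silos, each silo's samples are split across $K$ clients, and communication occurs once every $Q$ iterations.
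Das and Patterson gave a convergence bound for Tiered Decentralized Coordinate Descent (TDCD) in this model, with a drift term that grows as $N^2Q^2$.
Under the same assumptions, we determine the smallest error that any randomized algorithm can guarantee, up to a universal constant. The result covers every $N$, $K$, $Q$ and horizon, and all per-silo smoothness constants and noise levels.
The cost of staleness between silos is set by the smoothness of all silos except the stiffest one. The cost of noise is a weighted sum in which the silos are ranked by their ratio of noise to smoothness.
A variant of TDCD that gives each silo one of three roles attains the optimal rate.
For TDCD itself, we correct the step size condition, reduce the drift term from $N^2Q^2$ to $NQ$, and show that no further reduction is possible.
\end{abstract}

\noindent\textbf{Index Terms:} vertical federated learning, coordinate descent, stochastic gradient descent, minimax rates

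\section{Introduction}

Organizations that serve the same customers often record different features about them, and each organization's records may be spread over many branches. Training one model on such data, without collecting it in one place, involves a vertical partition between organizations and a horizontal partition inside each. Since communication is slow, the participants compute many gradients between exchanges, using stale information about one another.

Das and Patterson~\cite{das21} introduced this two-tier model and the TDCD algorithm, building on the single-tier method of Liu et al.~\cite{liu19}. Both analyses contain an error term that is quadratic in the number of silos and in the number of local steps. A later version~\cite{das22} reuses one minibatch for a whole round and assumes Lipschitz stochastic gradients. It obtains an error linear in the number of silos and a rate of $O(1/\sqrt R)$ after $R$ rounds. All of these results are upper bounds for particular algorithms.

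More is known when there is only one silo, where TDCD is Local SGD~\cite{stich19}. Its drift term is linear in the number of local steps~\cite{koloskova20,luo25}, and its rate for convex function values is tight~\cite{glasgow22}. Up to logarithmic factors, it is optimal to use the better of a minibatch method and a single-machine method. This holds for convex problems~\cite{woodworth21} and, among zero-respecting algorithms, for non-convex ones~\cite{tyurin24,fradin25}. When the variables are split between agents, a coupling constant is known to control communication in strongly monotone games~\cite{zindari25} and in saddle problems~\cite{luo26}. These works do not determine how the smoothness and noise of many interacting silos combine in non-convex training. We answer that question.

We make four contributions:
(1) we derive effective smoothness constants for the silos from the assumptions of~\cite{das21} alone;
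(2) we use them to improve the convergence theorem for TDCD, and we show that the new drift term is tight;
(3) we give a faster variant of TDCD with the same communication pattern;
(4) we prove a matching lower bound for all randomized algorithms and all parameter values, with no logarithmic gap.

\section{System Model and Problem Formulation}\label{sec.model}

We first recall the setting of~\cite{das21} and then define the algorithms against which we measure optimality.

\subsection{System Architecture and Training Data}
There are $N$ silos, each with one hub and $K$ clients. Silo $j$ owns a set of columns $\mathbf X_{(j)}$ of the data matrix, and each of its clients owns some rows of $\mathbf X_{(j)}$. Clients talk to their own hub, and hubs talk to each other. Training lasts for $R$ rounds of $Q$ iterations, so there are $T=QR$ iterations in total. Messages are sent only between rounds.

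\subsection{Loss Function}
The model $\bt\in\mathbb R^D$ has one block $\bt_{(j)}$ per silo, and training starts at $\gm^0=0$. We seek a point where the gradient of a possibly non-convex loss $\Lc$ is small. In the motivating case, the loss of sample $i$ depends on $\sum_j\mathbf X^{(i)}_{(j)}\bt_{(j)}$, and silos exchange these products, called \emph{intermediate information}. Like the analysis in~\cite{das21}, ours uses only the assumptions in Section~\ref{sec.analysis}.

In iteration $t$, client $k$ of silo $j$ chooses a point $\bt$ and obtains an estimate $g_{k,j}(\bt;\zeta^t)$ of the partial gradient $\pdj\Lc(\bt)$, where $\zeta^t$ is the minibatch. We call this a \emph{query} and its \emph{reply}. In an \emph{admissible algorithm}, the query point may be any measurable function of a shared random seed, the replies of all clients of all silos in earlier rounds, and the client's own earlier replies. The output $\hat\bt$ is any measurable function of the seed and all replies. There is no limit on message size or computation.

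\section{Proposed Algorithm}

Algorithm~\ref{alg} extends TDCD by giving each silo a \emph{role}. The role fixes the number $K_j$ of clients that compute gradients and their local step size $\eta_j$. All hubs use the same step size $\eta$.
\begin{center}
\begin{tabular}{lccl}
Role & $K_j$ & $\eta_j$ & Behavior during a round\\\hline
averaging & $K$ & $\eta$ & all clients take local steps\\
pooled & $K$ & $0$ & all clients evaluate gradients at the hub's model\\
solo & $1$ & $\eta$ & one client takes local steps\\
idle & $0$ & -- & the block stays fixed
\end{tabular}
\end{center}
TDCD is the case in which every silo is averaging. The optimal method uses only the other three roles. In every role, clients supply intermediate information as in TDCD. Separate hub and client step sizes appear in~\cite{karimireddy20}, and the pooled and solo roles are blockwise forms of the two baselines in~\cite{woodworth21}.

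\begin{algorithm}[t]
\caption{TDCD with silo roles}\label{alg}
\begin{algorithmic}[1]
\For{$t_0=0,Q,\ldots,T-Q$}
 \State Hubs agree on $\zeta^{t_0},\ldots,\zeta^{t_0+Q-1}$ and send their blocks of $\gm^{t_0}$ to their clients
 \State Silos exchange the intermediate information for these minibatches
 \For{each non-idle silo $j$ and each client $k\le K_j$ \emph{in parallel}}
  \State $\bt_{k,j}^{t_0}=\gm_{(j)}^{t_0}$
  \For{$t=t_0,\ldots,t_0+Q-1$}
   \State $g_{k,j}^t=g_{k,j}([\gm_{-j}^{t_0},\bt_{k,j}^t];\zeta^t)$ \Comment{the other blocks $\gm_{-j}^{t_0}$ are stale}
   \State $\bt_{k,j}^{t+1}=\bt_{k,j}^t-\eta_j g_{k,j}^t$
  \EndFor
  \State Send $\sum_t g_{k,j}^t$ to hub $j$
 \EndFor
 \State Each non-idle hub sets $\gm_{(j)}^{t_0+Q}=\gm_{(j)}^{t_0}-\frac{\eta}{K_j}\sum_{k\le K_j}\sum_t g_{k,j}^t$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec.analysis}

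Following~\cite{stich19,das21}, we track a virtual model that agrees with the hubs' model at the start of each round:
\[
\gm^{t+1}=\gm^t-\eta\bm G^t,\qquad \bm G^t_{(j)}=\frac1{K_j}\sum_{k\le K_j}g^t_{k,j},
\]
with $\bm G^t_{(j)}=0$ for idle silos. The error of a run is
\[
\mathrm{Err}=\frac1T\sum_{t=0}^{T-1}\ex\|\nabla\Lc(\gm^t)\|^2 .
\]
This equals $\ex\|\nabla\Lc(\hat\bt)\|^2$ for the admissible output $\hat\bt=\gm^t$ with $t$ drawn uniformly. We use the three assumptions of~\cite{das21}.

\begin{assumption}\label{a1}
The map $\nabla\Lc$ is $L$-Lipschitz on $\mathbb R^D$, and $\pdj\Lc$ is $L_j$-Lipschitz on $\mathbb R^D$, where $0<L_j\le L$.
\end{assumption}
\begin{assumption}\label{a2}
With $\Lc_{\inf}=\inf\Lc$, we have $\Lc(\gm^0)-\Lc_{\inf}\le\Delta$, where $\Delta>0$.
\end{assumption}
\begin{assumption}\label{a3}
The minibatches $\zeta^t$ are i.i.d., and for all $\bt$,
\[
\ex\, g_{k,j}(\bt;\zeta)=\pdj\Lc(\bt),\qquad \ex\|g_{k,j}(\bt;\zeta)-\pdj\Lc(\bt)\|^2\le\sigma_j^2 .
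\]
For each $j$, the random maps $g_{1,j}(\cdot;\zeta),\ldots,g_{K,j}(\cdot;\zeta)$ are independent.
\end{assumption}
Independence within a silo is implicit in~\cite{das21}, where the proof of Lemma~1 uses it. Different silos share minibatches, so their noise may be correlated arbitrarily.

Let $L_{\min}$ and $L_{\max}$ be the smallest and largest $L_j$, and let $j^*$ be a silo with $L_{j^*}=L_{\max}$, which we call the \emph{stiffest}. We identify a block $\bu_{(j)}$ with its extension by zeros. The error caused by staleness is the vector $\bm C(\bt,\bu)$ with blocks
\[
\bm C(\bt,\bu)_{(j)}=\pdj\Lc(\bt+\bu)-\pdj\Lc(\bt+\bu_{(j)}).
\]
We measure it by the coupling constant of~\cite{zindari25}.
\begin{assumption}\label{a4}
For all $\bt$ and $\bu$, $\|\bm C(\bt,\bu)\|\le\delta\|\bu\|$.
\end{assumption}
This is not an additional restriction. Lemma~\ref{l.coupling} shows that Assumption~\ref{a1} implies it with
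\begin{equation}\label{e.delta}
\delta=\delta_0:=\min\Big\{2L,\ \Big(2\sum_{j\ne j^*}L_j^2\Big)^{1/2}\Big\}.
\end{equation}
We allow any $\delta\in[0,\delta_0]$. The choice $\delta=\delta_0$ gives exactly the problems that satisfy Assumptions~\ref{a1}--\ref{a3}, and smaller values describe weakly coupled silos.

From now on, number the silos so that $\sigma_1/L_1\ge\cdots\ge\sigma_N/L_N$, and define
\begin{gather*}
W_j=L_1^2+\cdots+L_j^2,\qquad \mu_j=\min\{\delta,\sqrt{W_j}\},\qquad \Lambda_j=\max\{L_j,\mu_j\},\\
\Gamma=\sum_{j=1}^N\Lambda_j\sigma_j^2,\qquad \Sigma=\sum_{j=1}^N L_j^2\sigma_j^2 .
\end{gather*}
The number $\Lambda_j$ is the effective smoothness of silo $j$. The letter $c$ denotes a positive universal constant whose value may change, and $O$, $\Omega$ and $\asymp$ hide only universal constants. All proofs are in Appendix~\ref{app}. We begin with the unmodified algorithm.

\begin{theorem}\label{t.tdcd}
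Let Assumptions~\ref{a1}--\ref{a4} hold. If $8\eta Q\max\{L_{\max},\delta\}\le1$, then TDCD satisfies
\begin{equation}\label{e.tdcd}
\mathrm{Err}\le\frac{2\Delta}{\eta T}+\frac{7\eta\Gamma}{K}+2\eta^2(Q-1)\Sigma .
\end{equation}
If $K=1$, the condition $8\eta\max\{L_{\max},Q\delta\}\le1$ suffices, and the last term can be omitted.
\end{theorem}

For comparison, with $\sigma_{\max}=\max_j\sigma_j$, Theorem~4.1 of~\cite{das21} states that
\begin{equation}\label{e.old}
\mathrm{Err}\le\frac{2\Delta}{\eta T}+\frac{\eta LN\sigma_{\max}^2}{K}+\eta^2Q^2N^2L_{\max}^2\sigma_{\max}^2
\quad\text{if}\quad \eta L+\eta^2Q^2L_{\max}^2\le1 .
\end{equation}
We have $\Gamma\le2LN\sigma_{\max}^2$ and $\Sigma\le NL_{\max}^2\sigma_{\max}^2$. Up to constants, the noise term in~\eqref{e.tdcd} is therefore never larger, and the drift term is smaller by a factor of at least $NQ$.

The step size condition in~\eqref{e.old} also needs a correction. The last step of its proof drops a factor $N$ from $\eta^2Q^2NL_{\max}^2$, and Section~\ref{sec.examples} shows that TDCD can diverge under the condition as printed. Once the factor is restored, our condition is no stricter up to a constant, because $\max\{L_{\max},\delta_0\}\le\sqrt{2N}L_{\max}$.

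We now state the main result. For given block dimensions, consider the infimum over admissible algorithms of the supremum of $\ex\|\nabla\Lc(\hat\bt)\|^2$ over problems satisfying Assumptions~\ref{a1}--\ref{a4}. The \emph{minimax error} $\Ec^\star$ is the supremum of this quantity over the dimensions. Define
\[
\varphi(x)=\begin{cases}0,&x\le1/T,\\ x/K,&1/T<x\le1/Q,\\ x,&x>1/Q,\end{cases}
\qquad V(\gamma)=\sum_{j=1}^N\sigma_j^2\,\varphi(\gamma\Lambda_j),
\qquad \bar\gamma=\frac1{\max\{L_{\max},Q\delta\}} .
\]

\begin{theorem}\label{t.main}
For all $N,K,Q,R\ge1$ and all values of $L$, $L_j$, $\sigma_j$, $\Delta$ and $\delta\in[0,\delta_0]$,
\begin{equation}\label{e.main}
c\,\Ec\le\Ec^\star\le24\,\Ec,\qquad\text{where}\quad
\Ec=\inf_{0<\gamma\le\bar\gamma}\Big\{\frac{\Delta}{\gamma T}+V(\gamma)\Big\}.
\end{equation}
Specifically, fix $\gamma\in(0,\bar\gamma]$ and set $\eta=\gamma/8$. Make silo $j$ idle if $\gamma\Lambda_j\le1/T$, pooled if $1/T<\gamma\Lambda_j\le1/Q$, and solo otherwise. Then Algorithm~\ref{alg} satisfies $\mathrm{Err}\le24\Delta/(\gamma T)+2V(\gamma)$.
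\end{theorem}

Under the assumptions of~\cite{das21}, the rate has a closed form once the horizon is long enough.

\begin{corollary}\label{c.closed}
Suppose that $\delta=\delta_0$ or $K=1$, and let
\begin{equation}\label{e.closed}
\Ec_0=\frac{L_{\max}\Delta}{T}+\frac{\delta\Delta}{R}+\sqrt{\frac{\Delta\Gamma}{KT}}
+\min\Bigg\{\frac{L_{\max}\Delta}{R},\ \sqrt{\frac{L_{\max}\Delta\sigma_{j^*}^2}{T}}\Bigg\}.
\end{equation}
Then $\Ec^\star=O(\Ec_0)$, and $\Ec^\star\asymp\Ec_0$ whenever $\Ec_0\le L_{\min}\Delta$.
\end{corollary}

For $N=1$, we have $\delta_0=0$, and~\eqref{e.closed} is the known choice between minibatch and single-machine SGD~\cite{tyurin24,fradin25}. The vertical partition enters through $\delta$ and $\Gamma$. The term $\delta\Delta/R$ cannot be removed by any amount of local work, but the stiffest silo is absent from the sum in~\eqref{e.delta}. Thus one badly conditioned silo does not by itself force frequent exchanges between hubs.

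Finally, we locate TDCD relative to the optimum. If $K=1$, Theorem~\ref{t.tdcd} with a tuned step size gives $O(\Ec_0)$, so TDCD is already optimal in the range of Corollary~\ref{c.closed}. For general $K$, take $\eta$ to be the least of $1/(8Q\max\{L_{\max},\delta\})$, $\sqrt{K\Delta/(\Gamma T)}$ and $(\Delta/(TQ\Sigma))^{1/3}$. This gives
\begin{equation}\label{e.tuned}
\mathrm{Err}=O\Big(\frac{\max\{L_{\max},\delta\}\Delta}{R}+\sqrt{\frac{\Delta\Gamma}{KT}}+\Ec_{\rm drift}\Big),
\qquad \Ec_{\rm drift}=\Big(\frac{\Delta^2Q\Sigma}{T^2}\Big)^{1/3}.
\end{equation}

\begin{theorem}\label{t.drift}
Let $Q,R\ge2$ and $L_{\max}\Delta/R\le\Ec_{\rm drift}\le L_{\min}\Delta$. For every $K$ and every $\eta>0$, there is a problem satisfying Assumptions~\ref{a1}--\ref{a4} on which TDCD has $\mathrm{Err}\ge c\,\Ec_{\rm drift}$.
\end{theorem}

Consequently, if $Q,R\ge2$, $\delta=\delta_0\ge L_{\max}$ and $\max\{\Ec_0,\Ec_{\rm drift}\}\le L_{\min}\Delta$, then~\eqref{e.tuned} is the exact worst-case order of TDCD with the best constant step size. Indeed, Corollary~\ref{c.closed} forces the first two terms, and Theorem~\ref{t.drift} forces the third whenever it exceeds the first.

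\section{Worked Examples}\label{sec.examples}

We illustrate the results by calculation and report no experiments. Throughout, $\delta=\delta_0$.

\textbf{Identical silos.} Let $N\ge2$ and $L=L_j=\sigma_j=\Delta=1$, and let $T$ be large. The best achievable error has order $\sqrt{N/(KT)}$. The number of rounds needed to reach it has the following order.
\begin{center}
\begin{tabular}{lll}
Method and analysis & Rounds & Status\\\hline
TDCD, bound~\eqref{e.old} & $N^{1/4}(KT)^{3/4}$ & sufficient\\
TDCD, Theorems~\ref{t.tdcd} and~\ref{t.drift} & $K^{3/2}(T/N)^{1/2}$ & tight for TDCD\\
Algorithm~\ref{alg}, Theorem~\ref{t.main} & $(KT/N)^{1/2}$ & tight for all algorithms
\end{tabular}
\end{center}

\textbf{Unequal noise.} Let $L_j=1$ and $L=\sqrt N$. If one silo has unit variance and the rest are noiseless, then $\Gamma=1$. The constant $L\sum_j\sigma_j^2$ from the standard analysis of SGD is $\sqrt N$, and the one in~\eqref{e.old} is $N^{3/2}$. If all silos have unit variance, then $\Gamma\asymp N^{3/2}$, whereas $\sum_jL_j\sigma_j^2=N$. Hence neither $L\sum_j\sigma_j^2$ nor $\sum_jL_j\sigma_j^2$ gives the correct leading term, even when $Q=1$.

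\textbf{Mixed roles.} Let $N=2$, $L_1=L/Q$, $\sigma_1^2=KQL\Delta/T$, $L_2=L$ and $\sigma_2=0$, with $Q\ge2$ and $R\ge4\sqrt K$. With $\gamma=\bar\gamma$, silo 1 is pooled, silo 2 is solo, and the error is $O(L\Delta/T)$. Minibatch SGD queries one point per round, so its worst-case error is $\Omega(QL\Delta/T)$, by Theorem~\ref{t.main} with one noiseless query per round. Any method that uses a single fixed client in each silo has worst-case error $\Omega(\sqrt K L\Delta/T)$, by Corollary~\ref{c.closed}. With two silos, the better of the two classical baselines can therefore be polynomially suboptimal.

\textbf{The step size condition in~\eqref{e.old}.} Take $N=64$ scalar blocks, exact gradients, and $\Lc(\bt)=\frac12S^2$ with $S=\sum_j\bt_{(j)}-1$. Then $L=64$ and $L_{\max}=8$. For $Q=16$ and $\eta=1/256$, we have $\eta L+\eta^2Q^2L_{\max}^2=1/2$. However, each round of TDCD multiplies $S$ by $1-64(1-(1-\eta)^{16})\le1-64/17<-2$, so the iterates diverge.

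\section{Conclusion}
We have determined the minimax rate of two-tier federated learning under the assumptions of~\cite{das21}, together with a simple algorithm that attains it and a tight analysis of the drift of TDCD. The choice of roles requires knowledge of the problem constants. The hard problems for Theorem~\ref{t.main} are high-dimensional, and we do not claim that they are empirical risks of linear models. Faster rates may therefore be possible under additional structure, such as Lipschitz stochastic gradients.

\appendix
\section{Proofs of the theorems and supporting lemmas}\label{app}

\subsection{Notation}
For an iteration $t$, let $t_0$ be the first iteration of its round. We also use the following notation.
\begin{itemize}
\item $\Ac$ is the set of non-idle silos, and $\nabla_\Ac\Lc$ is $\nabla\Lc$ with the idle blocks set to zero.
\item $\bm H^t$ is the expectation of $\bm G^t$ given $\zeta^0,\ldots,\zeta^{t-1}$. For $j\in\Ac$, Assumption~\ref{a3} gives
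\begin{equation}\label{e.var}
\bm H^t_{(j)}=\frac1{K_j}\sum_{k\le K_j}\pdj\Lc([\gm_{-j}^{t_0},\bt_{k,j}^t]),\qquad
\ex\|\bm G^t_{(j)}-\bm H^t_{(j)}\|^2\le\frac{\sigma_j^2}{K_j}.
\end{equation}
\item $\nu=\sum_{j\in\Ac}\Lambda_j\sigma_j^2/K_j$.
\end{itemize}

\subsection{Consequences of the Assumptions}

\begin{lemma}\label{l.coupling}
Assumption~\ref{a1} implies
\begin{equation}\label{e.column}
\|\nabla\Lc(\bt+\bu)-\nabla\Lc(\bt)\|\le\sum_jL_j\|\bu_{(j)}\|
\end{equation}
and $\|\bm C(\bt,\bu)\|\le\delta_0\|\bu\|$.
\end{lemma}
\begin{proof}
The function
\[
\bt\mapsto\Lc(\bt+\bu_{(j)})-\Lc(\bt)=\int_0^1\langle\pdj\Lc(\bt+s\bu_{(j)}),\bu_{(j)}\rangle\,ds
\]
is $L_j\|\bu_{(j)}\|$-Lipschitz. Its gradient $\nabla\Lc(\bt+\bu_{(j)})-\nabla\Lc(\bt)$ thus has norm at most $L_j\|\bu_{(j)}\|$. Changing one block at a time proves~\eqref{e.column}.

The vector $\bm C(\bt,\bu)$ is $\nabla\Lc(\bt+\bu)-\nabla\Lc(\bt)$ minus the vector with blocks $\pdj\Lc(\bt+\bu_{(j)})-\pdj\Lc(\bt)$. Each has norm at most $L\|\bu\|$, which gives the bound $2L\|\bu\|$. Next, each block $j\ne j^*$ of $\bm C(\bt,\bu)$ has norm at most $L_j\|\bu\|$. By~\eqref{e.column}, block $j^*$ has norm at most
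\[
\sum_{j\ne j^*}L_j\|\bu_{(j)}\|\le\Big(\sum_{j\ne j^*}L_j^2\Big)^{1/2}\|\bu\| .
\]
Adding the squares gives the other bound in~\eqref{e.delta}.
\end{proof}

The next lemma produces the constants $\Lambda_j$. Separable upper bounds like~\eqref{e.descent} are a standard tool in parallel coordinate descent~\cite{richtarik16}; the point here is the choice of weights. The lemma holds for any numbering of the silos. Our numbering, which is Smith's ratio rule from scheduling~\cite{smith56}, is what makes the lower bound match.

\begin{lemma}\label{l.weights}
Under Assumptions~\ref{a1} and~\ref{a4},
\begin{align}
\Lc(\bt+\bu)&\le\Lc(\bt)+\langle\nabla\Lc(\bt),\bu\rangle+2\sum_j\Lambda_j\|\bu_{(j)}\|^2,\label{e.descent}\\
\|\bm C(\bt,\bu)\|^2&\le9\delta\sum_j\mu_j\|\bu_{(j)}\|^2.\label{e.stale}
\end{align}
\end{lemma}
\begin{proof}
Let $p\ge0$ be the number of silos with $W_j\le\delta^2$, and put $\mu_0=0$. Then $\mu_j=\sqrt{W_j}$ for $j\le p$ and $\mu_j=\delta$ for $j>p$. For $j\le p$, we have $L_j^2=\mu_j^2-\mu_{j-1}^2\le2\mu_j(\mu_j-\mu_{j-1})$. Hence
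\begin{equation}\label{e.prefix}
\sum_{j\le\min\{l,p\}}\frac{L_j^2}{\mu_j}\le2\mu_l\le2\delta\qquad\text{for every }l .
\end{equation}
Let $\bv$ be $\bu$ with its first $p$ blocks set to zero.

For $s\in[0,1]$, the decomposition of $\bm C$ in the previous proof gives
\[
\langle\nabla\Lc(\bt+s\bv)-\nabla\Lc(\bt),\bv\rangle\le s\sum_{j>p}(\delta+L_j)\|\bu_{(j)}\|^2 .
\]
Integrating, we obtain $\Lc(\bt+\bv)\le\Lc(\bt)+\langle\nabla\Lc(\bt),\bv\rangle+\sum_{j>p}\Lambda_j\|\bu_{(j)}\|^2$. Now add the blocks $\bu_{(p)},\ldots,\bu_{(1)}$ in this order. While block $j$ is being added, the distance from $\bt$ is at most $(\sum_{l\ge j}\|\bu_{(l)}\|^2)^{1/2}$. The change in $\Lc$ therefore exceeds $\langle\pdj\Lc(\bt),\bu_{(j)}\rangle$ by at most
\[
L_j\|\bu_{(j)}\|\Big(\sum_{l\ge j}\|\bu_{(l)}\|^2\Big)^{1/2}
\le\frac{\mu_j}2\|\bu_{(j)}\|^2+\frac{L_j^2}{2\mu_j}\sum_{l\ge j}\|\bu_{(l)}\|^2 .
\]
By~\eqref{e.prefix}, the total coefficient of $\|\bu_{(l)}\|^2$ is at most $\frac32\mu_l$ for $l\le p$ and $\Lambda_l+\mu_l$ for $l>p$. This proves~\eqref{e.descent}.

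For~\eqref{e.stale}, put $a^2=\sum_{j\le p}\mu_j\|\bu_{(j)}\|^2$ and $b^2=\sum_{j>p}\mu_j\|\bu_{(j)}\|^2$. We have
\[
\bm C(\bt,\bu)=\bm C(\bt,\bv)+[\nabla\Lc(\bt+\bu)-\nabla\Lc(\bt+\bv)]-\bm w,
\]
where $\bm w_{(j)}=\pdj\Lc(\bt+\bu_{(j)})-\pdj\Lc(\bt)$ for $j\le p$ and $\bm w_{(j)}=0$ otherwise. The first term has norm at most $\delta\|\bv\|=\sqrt\delta\,b$. By~\eqref{e.column}, Cauchy--Schwarz and~\eqref{e.prefix}, each of the other two has norm at most $\sum_{j\le p}L_j\|\bu_{(j)}\|\le\sqrt{2\delta}\,a$. Finally, $(2\sqrt2\,a+b)^2\le9(a^2+b^2)$.
\end{proof}

\subsection{Convergence Analysis}

We first bound the disagreement among the clients of an averaging silo, by the usual argument for Local SGD.

\begin{lemma}\label{l.consensus}
If silo $j$ is averaging and $8\eta QL_j\le1$, then
\[
\frac1K\sum_k\ex\|\bt_{k,j}^t-\gm_{(j)}^t\|^2\le2(t-t_0)\eta^2\sigma_j^2 .
\]
\end{lemma}
\begin{proof}
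For $k\ne l$, let $d_t=\ex\|\bt_{k,j}^t-\bt_{l,j}^t\|^2$. The two clients use the same stale blocks, and their noise is centered and independent. Thus $d_{t_0}=0$, and $d_{t+1}\le(1+\eta L_j)^2d_t+2\eta^2\sigma_j^2$ within a round. Since $(1+\eta L_j)^{2Q}\le e^{1/4}<2$, we get $d_t\le4(t-t_0)\eta^2\sigma_j^2$. The quantity to be bounded equals $\frac1{2K^2}\sum_{k\ne l}\ex\|\bt_{k,j}^t-\bt_{l,j}^t\|^2$.
\end{proof}

\begin{lemma}\label{l.master}
Suppose that $8\eta\max\{L_{\max},Q\delta\}\le1$, and that $8\eta QL_j\le1$ for every pooled or averaging silo. Let
\[
B=\frac{2\Delta}{\eta T}+7\eta\nu+2\eta^2(Q-1)\sum_{j\ \mathrm{averaging}}L_j^2\sigma_j^2 .
\]
Then, for every $0\le T'\le T$,
\[
\sum_{t<T'}\ex\|\nabla_\Ac\Lc(\gm^t)\|^2+\frac2\eta\,\ex[\Lc(\gm^{T'})-\Lc_{\inf}]\le TB .
\]
\end{lemma}
\begin{proof}
Apply~\eqref{e.descent} with $\bu=-\eta\bm G^t$. Using~\eqref{e.var}, the bound $\eta\Lambda_j\le1/8$, and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, we get
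\begin{equation}\label{e.step}
\ex\|\nabla_\Ac\Lc(\gm^t)\|^2\le\frac2\eta\ex[\Lc(\gm^t)-\Lc(\gm^{t+1})]-\frac12\ex\|\bm H^t\|^2+4\eta\nu+\ex\|\nabla_\Ac\Lc(\gm^t)-\bm H^t\|^2 .
\end{equation}
Let $\bu^t=\gm^t-\gm^{t_0}$. For $j\in\Ac$,
\[
\pdj\Lc(\gm^t)-\bm H^t_{(j)}=\bm C(\gm^{t_0},\bu^t)_{(j)}+\bm e_j^t,\qquad
\|\bm e_j^t\|^2\le\frac{L_j^2}{K_j}\sum_{k\le K_j}\|\bt_{k,j}^t-\gm_{(j)}^t\|^2 .
\]
The last bound is $0$ for a solo silo and $L_j^2\|\bu^t_{(j)}\|^2$ for a pooled silo. By~\eqref{e.stale} and Lemma~\ref{l.consensus},
\begin{equation}\label{e.error}
\ex\|\nabla_\Ac\Lc(\gm^t)-\bm H^t\|^2\le\sum_{j\in\Ac}\omega_j\ex\|\bu^t_{(j)}\|^2+4(t-t_0)\eta^2\sum_{j\ \mathrm{averaging}}L_j^2\sigma_j^2,
\end{equation}
where $\omega_j=18\delta\mu_j+2L_j^2\mathbf 1\{j\text{ pooled}\}$. The step size conditions give both $\omega_j\le20/(8\eta Q)^2$ and $\omega_j\le20\Lambda_j/(8\eta Q)$.

The vectors $\bm G^\tau-\bm H^\tau$ are martingale differences, so
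\[
\ex\|\bu^t_{(j)}\|^2\le2\eta^2(t-t_0)\Big(\sum_{\tau=t_0}^{t-1}\ex\|\bm H^\tau_{(j)}\|^2+\frac{\sigma_j^2}{K_j}\Big).
\]
Over one round, $2(t-t_0)$ sums to $Q(Q-1)$. We use the first bound on $\omega_j$ for the terms in $\bm H$ and the second for the noise terms, and obtain
\[
\sum_{t<T'}\sum_{j\in\Ac}\omega_j\ex\|\bu^t_{(j)}\|^2\le\frac5{16}\sum_{t<T'}\ex\|\bm H^t\|^2+\frac52\eta T\nu .
\]
The last term of~\eqref{e.error} sums to at most $T$ times the last term of $B$. Summing~\eqref{e.step} now proves the lemma, since $5/16<1/2$ and $4+5/2<7$.
\end{proof}

\subsection{Proof of Theorem~\ref{t.tdcd} and of the Upper Bound in Theorem~\ref{t.main}}

In TDCD all silos are averaging, so $\nu=\Gamma/K$, and Lemma~\ref{l.master} with $T'=T$ gives~\eqref{e.tdcd}. If $K=1$, we may regard every silo as solo, which gives the second statement of Theorem~\ref{t.tdcd}.

With the roles in Theorem~\ref{t.main}, the conditions of Lemma~\ref{l.master} hold and $\gamma\nu=V(\gamma)$. Thus $B=16\Delta/(\gamma T)+\frac78V(\gamma)$, and the non-idle blocks contribute at most $B$ to $\mathrm{Err}$. Taking $\bu_{(j)}=-\pdj\Lc(\bt)/(4\Lambda_j)$ in~\eqref{e.descent} shows that
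\[
\sum_j\frac{\|\pdj\Lc(\bt)\|^2}{8\Lambda_j}\le\Lc(\bt)-\Lc_{\inf}.
\]
An idle silo has $8\Lambda_j\le1/(\eta T)$. Lemma~\ref{l.master} with $T'=t$ therefore gives
\[
\sum_{j\notin\Ac}\ex\|\pdj\Lc(\gm^t)\|^2\le\frac{\ex[\Lc(\gm^t)-\Lc_{\inf}]}{\eta T}\le\frac B2 .
\]
Hence $\mathrm{Err}\le\frac32B\le24\Delta/(\gamma T)+2V(\gamma)$. \qed

\subsection{The Hard Problems}

We use a chain of hidden directions, as in~\cite{carmon20}, and place the noise at its frontier, as in~\cite{arjevani23}. Dividing a chain between two parties goes back to~\cite{arjevani15}, and bounding progress along the dependency graph of the queries to~\cite{woodworth18}. Our chain differs in that each link consists of many hidden signs, of which a minibatch reveals a fixed fraction. No client can then advance by a lucky draw, which avoids logarithmic losses.

Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,1/8]$ and $\psi=1$ on $[1/4,\infty)$. Let $x=(x_1,\ldots,x_n)$ consist of $n$ \emph{links} $x_i\in\mathbb R^d$. Given signs $\epsilon_{i,a}\in\{\pm1\}$, put $z_0=1$ and
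\begin{gather*}
z_i(x)=\frac1d\sum_{a=1}^d\epsilon_{i,a}\tanh(\sqrt d\,x_{i,a}),\qquad h_i=\psi(z_{i-1})(1+z_i),\\
U(x)=\frac1d\sum_{i,a}\log\cosh(\sqrt d\,x_{i,a}),\qquad F=U-\sum_{i=1}^nh_i .
\end{gather*}
The \emph{frontier} $m(x)$ is the least $m\in\{1,\ldots,n+1\}$ such that $z_i(x)\le1/8$ for all $m\le i\le n$.

The gradient estimate has an integer parameter $b\ge1$. If $b\ge2$, take $d$ divisible by $16b$, split $\{1,\ldots,d\}$ into $16b$ equal \emph{cells}, and draw a cell $\xi$ uniformly. If $b=1$, let $\xi=\{1,\ldots,d\}$. Put
\[
\hat z_i=\frac1{|\xi|}\sum_{a\in\xi}\epsilon_{i,a}\tanh(\sqrt d\,x_{i,a}),\qquad \hat h_i=\psi(z_{i-1})(1+\hat z_i),\qquad \hat h_{n+1}=0,
\]
and define
\begin{equation}\label{e.oracle}
g(x;\xi)=\nabla U(x)-\sum_{i<m}\nabla h_i(x)-\nabla\hat h_m(x)\qquad\text{with }m=m(x).
\end{equation}

\begin{lemma}\label{l.chain}
There is a universal constant $C_0$ such that, for all $n$, $d$, $b$ and signs:
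\begin{enumerate}
\item[(a)] $F(0)-\inf F\le2n$, and $\nabla F$ is $C_0$-Lipschitz;
\item[(b)] if $m(x)\le n$, then $\|\nabla F(x)\|\ge1/8$;
\item[(c)] $\ex\, g(x;\xi)=\nabla F(x)$ and $\ex\|g(x;\xi)-\nabla F(x)\|^2\le C_0(b-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim follows from $U\ge U(0)=0$ and $0\le h_i\le2$. The Hessians of $U$ and $z_i$ are diagonal with entries in $[-1,1]$. Each $z_i$ depends only on link $i$, and $\|\nabla z_i\|\le1$. As a function of $z\in[-1,1]^n$, the sum $\sum_ih_i$ has bounded first partial derivatives and a tridiagonal Hessian with bounded entries. The chain rule thus bounds $\|\nabla^2F\|$ by a constant that depends only on $\psi$.

(b) Let $i\ge1$ be the first index with $z_i\le1/4$. It exists because $z_n\le1/8$, and it satisfies $\psi(z_{i-1})=1$. The derivative of $\sum_lh_l$ in $z_i$ is then $\chi=1+\psi'(z_i)(1+z_{i+1})\ge1$, where the second term is absent if $i=n$. With $y_a=\epsilon_{i,a}\tanh(\sqrt d\,x_{i,a})$,
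\[
-\sqrt d\,\epsilon_{i,a}\frac{\partial F}{\partial x_{i,a}}=\chi(1-y_a^2)-y_a\ge1-y_a-y_a^2 .
\]
On $[-1,1/2]$ we have $1-y-y^2\ge1/4-y/2$, and $1/4-y/2$ is negative for $y>1/2$. So $\sqrt d\,|\partial F/\partial x_{i,a}|\ge1/4-y_a/2$ for every $a$. By Cauchy--Schwarz,
\[
\|\nabla F\|\ge\frac1{\sqrt d}\sum_a\Big|\frac{\partial F}{\partial x_{i,a}}\Big|\ge\frac14-\frac{z_i}2\ge\frac18 .
\]

(c) For $i>m(x)$, both $\psi$ and $\psi'$ vanish at $z_{i-1}$, so $\nabla h_i(x)=0$. Also $\ex\nabla\hat h_m=\nabla h_m$ for $m\le n$. Hence $g$ is unbiased, and it is exact if $b=1$ or $m(x)=n+1$. Otherwise, $|\hat z_m|\le1$ and $\|\nabla\hat z_m\|^2\le d/|\xi|=16b$. The variance is then at most $\ex\|\nabla\hat h_m\|^2\le16b+4\|\psi'\|_\infty^2\le C_0(b-1)$ for a large enough $C_0$.
\end{proof}

We next spread a chain over the silos. A \emph{component} has parameters $\ell,\alpha>0$, integers $n$ and $b$, and a unit vector of \emph{weights} $(w_{i,1},\ldots,w_{i,N})$ for each link $i$. Silo $j$ holds a variable $\bt_{(j),i}\in\mathbb R^d$ for each link. Let $(\mathbf P\bt)_i=\sum_jw_{i,j}\bt_{(j),i}$, so that $\mathbf P\mathbf P^T=\mathbf I$. The loss of the component is
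\[
\frac{C_0\alpha^2}{\ell}F(x),\qquad x=\frac{\ell}{C_0\alpha}\mathbf P\bt .
\]
Client $k$ of silo $j$ receives block $j$ of $\alpha\mathbf P^Tg(x;\xi_k^t)$. The cells $\xi_k^t$ are independent over $k$ and $t$ and are shared by the silos, as Assumption~\ref{a3} permits. Put $w_j=\max_i|w_{i,j}|$. Lemmas~\ref{l.coupling} and~\ref{l.chain} give the following properties.
\begin{itemize}
\item The gradient is $\ell$-Lipschitz, and its block $j$ is $\ell w_j$-Lipschitz.
\item The coupling constant is at most $2\ell$. It is zero if only one silo has nonzero weights.
\item The initial gap is at most $2C_0n\alpha^2/\ell$, and the variance in silo $j$ is at most $C_0\alpha^2(b-1)w_j^2$.
\item The gradient has norm $\alpha\|\nabla F(x)\|$.
\end{itemize}
Our hard problems are sums of components on disjoint sets of variables, with independent cells and independent uniform signs. In such a sum, the Lipschitz and coupling constants are at most the largest ones among the components. The gaps, variances and squared gradient norms add.

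\begin{lemma}\label{l.progress}
Suppose that a component of such a sum satisfies one of the following conditions.
\begin{enumerate}
\item[(i)] $n\ge2+\min\{2KT/b,\ R+T/b\}$.
\item[(ii)] $b=1$, $n=4R+1$, and the silos are split into two sets. Links $i\equiv1,2\pmod4$ have weight only in the first set, and the other links have weight only in the second.
\end{enumerate}
If $d\ge512\log(2n(NKT+1))$, then for every admissible algorithm this component contributes at least $\alpha^2/128$ to $\ex\|\nabla\Lc(\hat\bt)\|^2$, where the expectation includes the signs.
\end{lemma}
\begin{proof}
Condition on the seed, on all cells, and on the signs of the other components. Say that a query \emph{precedes} another if it belongs to an earlier round or is an earlier query of the same client. Treat the output as a last query that all others precede. This relation is transitive.

\emph{Levels.} We give each query $e$ a deterministic level $m_e$ that is nondecreasing along this relation. The output has level $n$, and all other levels will be smaller. Let $J_e$ be the union of the cells of those queries that precede $e$ and have level $m_e$. We will ensure that $|J_e|\le d/16$. Number the rounds $r=1,\ldots,R$.

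In case (i), there are two schedules. The first gives the $q$th query of each client in round $r$ the level $(r-1)\lceil Q/b\rceil+\lceil q/b\rceil$, which is at most $R+T/b$. A query is then preceded by at most $b-1$ queries of its own level, so $|J_e|\le d/16$. The second schedule applies if $b>KQ$. It gives all of round $r$ the level $\lceil r/\lfloor b/(KQ)\rfloor\rceil$, which is at most $1+2KT/b$. At most $b$ cells are drawn at each level, so again $|J_e|\le d/16$. If $b\le KQ$, then $R+T/b\le2KT/b$. One of the schedules therefore has all levels at most $n-1$.

In case (ii), queries in round $r$ have level $4r$ in the first set of silos and level $4r-2$ in the second. A silo that queries at level $m$ then has zero weight on links $m-1$ and $m$. In this case we instead put $J_e=\emptyset$.

Call a sign $\epsilon_{i,a}$ \emph{visible} at $e$ if $i<m_e$, or if $i=m_e$ and $a\in J_e$. A sign that is visible at a query is visible at every query that it precedes.

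\emph{A truncated run.} Run the algorithm with modified replies. At query $e$, use~\eqref{e.oracle}, but compute the frontier as if $z_i\le1/8$ for all $i\ge m_e$. This formula uses only the signs of links below $m_e$ and the signs of link $m_e$ in the current cell. The latter enter only through $\nabla\hat h_{m_e}$, which is supported on links $m_e-1$ and $m_e$. In case (ii), they therefore do not affect the reply. In both cases, the formula at $e$ uses only signs that are visible at every query that $e$ precedes. By induction, the point $x_e$ of each query in the truncated run is a function of the signs visible at $e$.

Fix $e$ and $i\ge m_e$. The visible signs contribute at most $1/16$ to $z_i(x_e)$. Given these signs, the rest of $z_i(x_e)$ is a sum of at most $d$ independent centered terms, each bounded by $1/d$. Hoeffding's inequality gives $\Pr[z_i(x_e)>1/8]\le\exp(-d/512)$. By a union bound, with probability at least $1/2$ we have $m(x_e)\le m_e$ for all $e$.

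On this event, every modified reply is the true reply, so the true and truncated runs coincide. In particular, the output has frontier at most $n$. Lemma~\ref{l.chain}(b) then gives a squared gradient norm of at least $\alpha^2/64$.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{t.main}}

We always take $d$ as large as Lemma~\ref{l.progress} requires. A lower bound on the average over the signs implies the same bound for some fixed choice of signs.

\emph{Step 1: $\Ec^\star\ge c\Delta/(\bar\gamma T)$.} We use a single component with $b=1$ and $\alpha^2=\ell\Delta/(2C_0n)$. It is noiseless, and its gap is at most $\Delta$.

First place the component entirely in silo $j^*$, with $\ell=L_{\max}$ and $n=2+R+T\le4T$. Lemma~\ref{l.progress}(i) gives $\Ec^\star\ge cL_{\max}\Delta/T$.

Next suppose that $\delta>0$, which implies $N\ge2$. List the silos by decreasing $L_j$ and assign them alternately to two sets. Each set $S$ satisfies
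\[
\sum_{j\in S}L_j^2\ge\frac12\sum_{j\ne j^*}L_j^2\ge\frac{\delta^2}4 .
\]
Assign the links as in Lemma~\ref{l.progress}(ii), and give silo $j\in S$ the weight $L_j/(\sum_{l\in S}L_l^2)^{1/2}$ on the links of $S$. With $\ell=\delta/2$, we have $\ell\le L$, $\ell w_j\le L_j$ and $2\ell\le\delta$, so all assumptions hold. Since $n\le5R$, we get $\Ec^\star\ge c\delta\Delta/R$. The two bounds together prove the claim.

\emph{Step 2: $\Ec^\star\ge c\min\{\Delta/(\gamma T),V(\gamma)\}$ for every $\gamma\in(0,\bar\gamma]$.} Consider a family of components indexed by $p$. Component $p$ has smoothness $\ell_p$, the same weights $w^{(p)}_j$ on all of its links, a variance budget $v_p\ge0$, and an auxiliary number $\lambda_p\le2\ell_p$. Suppose that the family satisfies Assumptions~\ref{a1} and~\ref{a4}, and that
\begin{equation}\label{e.budget}
\sum_pv_p\big(w_j^{(p)}\big)^2\le\sigma_j^2\qquad\text{for every }j .
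\end{equation}
Let $V'=\sum_pv_p\varphi(\gamma\lambda_p)$. We claim that
\begin{equation}\label{e.family}
\Ec^\star\ge\frac1{128C_0}\min\Big\{V',\frac{\Delta}{20\gamma T}\Big\}.
\end{equation}
We may assume $V'>0$ and discard the components with $v_p\varphi(\gamma\lambda_p)=0$. The remaining ones have $\gamma\lambda_pT>1$. Put $\beta=\min\{1,\Delta/(20\gamma TV')\}$ and choose
\[
\alpha_p^2=\frac{\beta v_p\varphi(\gamma\lambda_p)}{C_0},\qquad
b_p=\Big\lceil\frac1{\varphi(\gamma\lambda_p)}\Big\rceil,\qquad
n_p=\lceil2+2\gamma\lambda_pT\rceil\le5\gamma\lambda_pT .
\]
Then $C_0\alpha_p^2(b_p-1)\le v_p$, so~\eqref{e.budget} gives Assumption~\ref{a3}. The total gap is at most
\[
\sum_p\frac{2C_0n_p\alpha_p^2}{\ell_p}\le20\gamma T\beta V'\le\Delta .
\]
If $\gamma\lambda_p\le1/Q$, then $2KT/b_p\le2\gamma\lambda_pT$. Otherwise, $R+T/b_p\le2\gamma\lambda_pT$. Thus Lemma~\ref{l.progress}(i) applies to every component, and summing $\alpha_p^2/128$ proves~\eqref{e.family}.

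We apply~\eqref{e.family} to two families. In the first, component $p$ lies entirely in silo $p$, with $\ell_p=\lambda_p=L_p$ and $v_p=\sigma_p^2$. The coupling is zero, all requirements hold, and $V'=\sum_j\sigma_j^2\varphi(\gamma L_j)$.

In the second family, which is needed only if $\delta>0$, component $p$ is shared by silos $1,\ldots,p$. Let $\rho_j=\sigma_j^2/L_j^2$ and $\rho_{N+1}=0$. By our numbering, $\rho_j$ is nonincreasing. Set
\[
w_j^{(p)}=\frac{L_j}{\sqrt{W_p}}\,\mathbf 1\{j\le p\},\qquad \lambda_p=\mu_p,\qquad \ell_p=\frac{\mu_p}2,\qquad v_p=(\rho_p-\rho_{p+1})W_p .
\]
Then $\ell_pw_j^{(p)}\le L_j$ and $2\ell_p\le\delta\le2L$, so Assumptions~\ref{a1} and~\ref{a4} hold. The left side of~\eqref{e.budget} equals $L_j^2\sum_{p\ge j}(\rho_p-\rho_{p+1})=\sigma_j^2$. Since $\varphi(\gamma\mu_p)$ is nondecreasing in $p$,
\[
V'=\sum_jL_j^2\sum_{p\ge j}(\rho_p-\rho_{p+1})\varphi(\gamma\mu_p)\ge\sum_j\sigma_j^2\varphi(\gamma\mu_j).
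\]
Because $\Lambda_j=\max\{L_j,\mu_j\}$, one of the two families has $V'\ge V(\gamma)/2$. This completes Step~2.

\emph{Step 3.} Let $\gamma=2\Delta/(T\Ec)$, so that $\Delta/(\gamma T)=\Ec/2$. If $\gamma>\bar\gamma$, Step~1 gives $\Ec^\star\ge c\Ec$. Otherwise, the definition of $\Ec$ forces $V(\gamma)\ge\Ec/2$, and Step~2 gives $\Ec^\star\ge c\Ec$. \qed

\subsection{Proof of Corollary~\ref{c.closed}}

For $\gamma\le\bar\gamma$, put
\[
\bar V(\gamma)=\frac{\gamma\Gamma}K+\gamma L_{\max}\sigma_{j^*}^2\,\mathbf 1\{\gamma QL_{\max}>1\}.
\]
We have $V\le\bar V$. This is immediate for $K=1$. If $\delta=\delta_0$, then $\Lambda_j\le\delta\le1/(\gamma Q)$ for all $j\ne j^*$. Only $j^*$ can therefore have $\gamma\Lambda_j>1/Q$, and in that case $\Lambda_{j^*}=L_{\max}$.

Recall that $\inf_{0<\gamma\le\gamma_1}\{\Delta/(\gamma T)+\gamma a\}\asymp\Delta/(\gamma_1T)+\sqrt{a\Delta/T}$. Apply this once with $\gamma_1=\min\{\bar\gamma,1/(QL_{\max})\}$ and $a=\Gamma/K$, and once with $\gamma_1=\bar\gamma$ and $a=\Gamma/K+L_{\max}\sigma_{j^*}^2$. The smaller of the two infima equals $\inf_{\gamma\le\bar\gamma}\{\Delta/(\gamma T)+\bar V(\gamma)\}$, and it has order $\Ec_0$. Hence $\Ec=O(\Ec_0)$.

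Now assume $\Ec_0\le L_{\min}\Delta$. If $\gamma TL_{\min}>1$, no silo is idle and $V(\gamma)\ge\bar V(\gamma)/2$. If $\gamma TL_{\min}\le1$, then $\Delta/(\gamma T)\ge L_{\min}\Delta\ge\Ec_0$. Hence $\Ec\ge c\Ec_0$, and Theorem~\ref{t.main} gives both claims. \qed

\subsection{Proof of Theorem~\ref{t.drift}}

Let $\eta_0=\Delta/(T\Ec_{\rm drift})$. The hypotheses give $1/T\le\eta_0L_j\le1/Q$ for every $j$, and $\eta_0^2Q\Sigma=\Ec_{\rm drift}$. Both problems below have scalar blocks and are separable, so their coupling is zero.

If $\eta\le\eta_0$, take exact gradients and $\Lc(\bt)=\frac\lambda2(\bt_{(1)}-\sqrt{2\Delta/\lambda})^2$, where $\lambda=1/(2\eta_0T)\le L_1$. For $t<T$, we have $(1-\eta\lambda)^t\ge1/2$, so
\[
\|\nabla\Lc(\gm^t)\|^2=2\lambda\Delta(1-\eta\lambda)^{2t}\ge\Ec_{\rm drift}/4 .
\]

If $\eta>\eta_0$, we use an asymmetric quadratic, as in~\cite{woodworth20,glasgow22}. Let $\Lc(\bt)=\sum_jf_j(\bt_{(j)})$ with
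\[
f_j'(x)=\kappa_j(2x+|x|),\qquad \kappa_j=\frac{\eta_0L_j}{3\eta},
\]
and add independent $\mathcal N(0,\sigma_j^2)$ noise to each reply. Each $f_j'$ is $L_j$-Lipschitz, and $\Lc$ is minimized at $\gm^0=0$.

Fix $j$ and put $\beta=\eta\kappa_j\in[1/(3T),1/(3Q)]$. The clients of the silo are identically distributed. Write $m_t=-\ex\,\gm^t_{(j)}=-\ex\,\bt_{k,j}^t$ and $a_t=\ex|\bt_{k,j}^t|$, where $\bt_{k,j}^{t_0}$ is the value after averaging. Then $m_0=0$ and $m_{t+1}=(1-2\beta)m_t+\beta a_t$. Since $(1-2\beta)^{T/2}\le e^{-1/3}<3/4$,
\begin{equation}\label{e.bias}
\sum_{t<T}m_t=\frac12\sum_{t<T}a_t\big(1-(1-2\beta)^{T-1-t}\big)\ge\frac18\sum_{t<Q\lfloor R/2\rfloor}a_t .
\end{equation}

Let $S$ be the sum of $a_t$ over one round, and let $h=\lfloor Q/2\rfloor\ge Q/3$. For $t_0\le t<t_0+h$, the increment $\bt_{k,j}^{t+h}-\bt_{k,j}^t$ is the sum of an $\mathcal N(0,h\eta^2\sigma_j^2)$ variable and gradient steps of total expected length at most $3\beta S$. Therefore
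\[
\eta\sigma_j\sqrt{2h/\pi}\le a_t+a_{t+h}+3\beta S .
\]
Summing over these $h$ values of $t$ and using $3\beta h\le1/2$ gives $S\ge c\eta\sigma_jQ^{3/2}$. As $\lfloor R/2\rfloor\ge R/3$, inequality~\eqref{e.bias} yields $\frac1T\sum_{t<T}m_t\ge c\eta\sigma_j\sqrt Q$. Finally, $|f_j'(x)|\ge\kappa_j|x|$, so Jensen's inequality gives
\[
\frac1T\sum_{t<T}\ex\big[f_j'(\gm_{(j)}^t)^2\big]\ge\kappa_j^2\Big(\frac1T\sum_{t<T}m_t\Big)^2\ge c\,\eta_0^2QL_j^2\sigma_j^2 .
\]
Summing over $j$ gives $\mathrm{Err}\ge c\,\eta_0^2Q\Sigma=c\,\Ec_{\rm drift}$. \qed

\end{document}
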